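\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof of the Nash Guarantee of the\\ Softmax Policy Gradient in Markov (Potential) Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chen, Zhang and Doan that, in a Markov potential game, the tabular softmax policy gradient with a small stepsize can converge only to a Nash policy. The original proof goes through thirteen lemmas. We derive the theorem from one inequality: while an action has a positive advantage, a nonnegative piecewise linear function of the logits decreases in proportion to that action's probability. The proof uses no smoothness estimate, no monotone improvement of values and no classification of actions by their limiting behavior. It therefore applies to every constant stepsize and to general-sum Markov games. It also gives, in a few more lines, the global convergence of the softmax policy gradient in the single-agent setting.
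\end{abstract}

\section{Introduction}
Markov games \cite{shapley} model several agents who act on a common state and collect their own rewards. A basic learning rule lets each agent keep one logit for each state and action, play the softmax of these logits, and follow the gradient of its own value. One would like every limit of this rule to be a Nash policy. The obstacle is that the gradient in a logit is proportional to the probability of the action. A profitable action may thus become so unlikely that its gradient vanishes while it is still profitable.

For Markov potential games (MPGs), Chen, Zhang and Doan \cite[Theorem 3.4]{czd} proved that a convergent run does not end in this way, provided the stepsize is small. Their proof first establishes two smoothness bounds and the statewise improvement of the potential. It then sorts the actions by the sign of their limiting advantage, subdivides those of advantage zero, and determines which logits diverge to $+\infty$ or $-\infty$.

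This paper replaces all of these steps by Lemma~\ref{lem:key}, an elementary statement about a single softmax vector. In Section~\ref{sec:main} we prove the lemma and deduce the theorem, with neither the potential nor the stepsize bound. Section~\ref{sec:single} treats the single-agent case. The only other ingredients are the performance difference identity and the policy gradient formula, which we derive in Appendix~\ref{app:standard}.

\subsection{Related work}
\textbf{Single-agent softmax policy gradient.}
Agarwal et al.\ \cite[Theorem 5.1]{aklm} proved asymptotic global convergence for small stepsizes. Mei et al.\ \cite{mei} built a convergence rate on this result. Liu, Li and Wei \cite[Theorem 4.4]{llw} removed the stepsize bound, reusing the chain of lemmas of \cite{aklm}. We take one idea from the last step of \cite{aklm}: the logit updates at a state sum to zero, so the total update of the likely actions is determined by the unlikely ones. There the set of likely actions is fixed, and much of the proof is spent on constructing it. We instead choose it afresh at each step, by a threshold.

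\medskip\noindent
\textbf{Softmax policy gradient in MPGs.}
Besides \cite{czd}, Zhang et al.\ \cite[Theorem 4]{zmdsl} proved convergence to a Nash policy, assuming isolated stationary policies and a small stepsize. Both proofs adapt \cite{aklm}, and they are the only proofs for games that we know of. Fox et al.\ \cite{fox} proved an analogous result for the natural policy gradient.

\medskip\noindent
\textbf{Short arguments for bandits.}
For the gradient flow of a bandit with fixed rewards, Barzdukas et al.\ \cite[Lemma A.2]{barz} observed that the dynamics simplify in the reciprocal coordinates $e^{-\theta_a}$. Bengio, Metger and Baum \cite[Appendix A]{bmb} gave a short convergence proof for that flow in these coordinates, and refer to Mei et al.\ for discrete time. Lattimore \cite{lat} uses $e^{-\theta_a}$ and the conserved sum of the logits to bound the logits in stochastic bandits. These works do not prove the theorem for games, although the reciprocal argument can be adapted to it by adding a discretization estimate. Our argument is a different one. It works directly with the discrete updates, with no change of coordinates and no need to bound all the logits.

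\section{Preliminaries}
\paragraph{Markov game.}
There are $N$ agents, a finite state space $\cS$, finite action sets $\cA^i$, a transition function $P(s'|s,a)$, rewards $r^i(s,a)$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. Here $a=(a^i,a^{-i})$ is the joint action. Let $\Pi$ be the compact set of product policies $\pi(a|s)=\prod_i\pi^i(a^i|s)$, with zero probabilities allowed. A policy $\pi\in\Pi$ induces a transition matrix $P_\pi$ and expected reward vectors $r^i_\pi$ on $\cS$. For a distribution $\nu$ on $\cS$, the values and the unnormalized discounted visitation measure are
\[
V^i_\pi=(I-\gamma P_\pi)^{-1}r^i_\pi,\qquad
V^i_\pi(\nu)=\nu^\top V^i_\pi,\qquad
d^\pi_\nu=\nu^\top(I-\gamma P_\pi)^{-1}=\sum_{k\ge0}\gamma^k\nu^\top P_\pi^k\ \ge 0 .
\]
The \emph{local advantage} of agent $i$ is
\[
A^i_\pi(s,a^i)=\E_{a^{-i}\sim\pi^{-i}(\cdot|s)}\Big[r^i(s,a)+\gamma\sum_{s'}P(s'|s,a)V^i_\pi(s')\Big]-V^i_\pi(s).
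\]
All these quantities are rational functions of $\pi$ with no pole on $\Pi$. In particular they are continuous and bounded on $\Pi$. We keep Assumption 2.1 of \cite{czd}.

\begin{assumption}[Every state is visited]\label{as:visit}
$d^\pi_\mu(s)>0$ for all $\pi\in\Pi$ and $s\in\cS$.
\end{assumption}

\paragraph{Markov potential game.}
The game is an MPG if there is one reward function $\phi$ whose value $\Phi_\pi(s)$ changes by the same amount as $V^i_\pi(s)$ whenever agent $i$ alone changes its policy, for all $i$ and $s$. Our results include MPGs but do not use this property.

\paragraph{Nash policy.}
The solution concept is the one in \cite{czd}.
\begin{definition}[Nash policy]
A policy $\pi\in\Pi$ is a \emph{Nash policy} if $V^i_{\bar\pi^i,\pi^{-i}}(\mu)\le V^i_\pi(\mu)$ for every agent $i$ and every policy $\bar\pi^i$ of that agent.
\end{definition}

\section{Limits of the tabular softmax policy gradient in Markov games}
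Agent $i$ plays $\pi^i_\theta(a^i|s)\propto\exp(\theta^i_{s,a^i})$. Starting from an arbitrary $\theta_0$, all agents update simultaneously with a constant stepsize $\eta>0$:
\begin{equation}\label{eq:PG}
\theta^i_{t+1}=\theta^i_t+\eta\,\nabla_{\theta^i}V^i_{\pi_\theta}(\mu)\big|_{\theta=\theta_t}.
\end{equation}
We write $\pi_t$ for $\pi_{\theta_t}$. Lemma~\ref{lem:standard} collects three standard identities \cite{kl,sutton,aklm}.

\begin{lemma}[Performance difference and gradient form, proof in Appendix~\ref{app:standard}]\label{lem:standard}
For every agent $i$, all $\pi$ and $\bar\pi=(\bar\pi^i,\pi^{-i})$ in $\Pi$, and every distribution $\nu$ on $\cS$,
\begin{align}
\sum_{a^i}\pi^i(a^i|s)A^i_\pi(s,a^i)&=0\qquad\text{for all }s,\label{eq:zero}\\
V^i_{\bar\pi}(\nu)-V^i_\pi(\nu)&=\sum_s d^{\bar\pi}_\nu(s)\sum_{a^i}\bar\pi^i(a^i|s)A^i_\pi(s,a^i).\label{eq:pdl}
\end{align}
Under the softmax parameterization,
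\begin{equation}\label{eq:grad}
\frac{\partial V^i_{\pi_\theta}(\mu)}{\partial\theta^i_{s,a^i}}=d^{\pi_\theta}_\mu(s)\,\pi^i_\theta(a^i|s)\,A^i_{\pi_\theta}(s,a^i).
\end{equation}
\end{lemma}

\subsection{Asymptotic Nash guarantee of the policy gradient dynamics}\label{sec:main}
By \eqref{eq:pdl}, a policy with no positive local advantage is Nash. So we need to show that an action $b$ cannot keep an advantage bounded away from zero. The idea is to draw a line at a fixed distance below the logit of $b$. The logits above the line can gain, in total, only what the logits below it lose. The actions below the line are so unlikely that they lose less than $b$ gains. Hence the total height above the line must fall.

\begin{lemma}[No action stays advantaged]\label{lem:key}
Let $G,\delta>0$ and $b\in\{1,\dots,m\}$. There is no infinite sequence $x_0,x_1,\ldots\in\R^m$ such that $p_t=\operatorname{softmax}(x_t)$ and $\Delta_t=x_{t+1}-x_t$ satisfy, for all $t$,
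\begin{equation}\label{eq:hyp}
\sum_a\Delta_t(a)=0,\qquad |\Delta_t(a)|\le G\,p_t(a)\ \text{ for all }a,\qquad \Delta_t(b)\ge\delta\,p_t(b).
\end{equation}
\end{lemma}

\begin{proof}
Suppose there is one. Then $\delta\le G$, so $K:=2G+\log(mG/\delta)$ is positive. Define
\[
H_t:=\sum_a\max\{x_t(a)-x_t(b)+K,\ 0\}.
\]
Fix $t$, and let $B$ be the set of $a$ whose term in $H_{t+1}$ is positive. Note that $b\in B$. Each logit moves by at most $G$ in one step, so every $a\notin B$ has $p_t(a)/p_t(b)\le e^{2G-K}=\delta/(mG)$, and hence $|\Delta_t(a)|\le\delta p_t(b)/m$. Therefore
\begin{equation}\label{eq:descent}
\begin{aligned}
H_{t+1}-H_t&\le\sum_{a\in B}\big(\Delta_t(a)-\Delta_t(b)\big)
=-\sum_{a\notin B}\Delta_t(a)-|B|\,\Delta_t(b)\\
&\le\frac{m-1}{m}\,\delta p_t(b)-\delta p_t(b)=-\frac{\delta}{m}\,p_t(b).
\end{aligned}
\end{equation}
In particular $x_t(a)-x_t(b)\le H_t\le H_0$ for all $a$ and $t$, which gives $p_t(b)\ge e^{-H_0}/m$. By \eqref{eq:descent}, $H_t$ then falls by at least $\delta e^{-H_0}/m^2$ at every step. This contradicts $H_t\ge0$.
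\end{proof}

\begin{theorem}[Limits of the policy gradient are Nash]\label{thm:main}
Consider a Markov game satisfying Assumption~\ref{as:visit}, and the dynamics \eqref{eq:PG} with any $\eta>0$. If $\pi_t\to\pi_*$, then $\pi_*$ is a Nash policy. More generally, if all the local advantages $A^i_{\pi_t}(s,a^i)$ converge, then every limit point $\pi_*$ of $(\pi_t)$ is a Nash policy. In both cases the Nash inequalities hold from every initial distribution.
\end{theorem}

\begin{proof}
In both cases $A^i_{\pi_t}\to A^i_{\pi_*}$ by continuity. Suppose that $A^i_{\pi_*}(s,b)>0$ for some $i$, $s$ and $b\in\cA^i$. Let $x_t$ be the vector of logits of agent $i$ at state $s$. By \eqref{eq:grad},
\[
\Delta_t(a^i)=\eta\,d^{\pi_t}_\mu(s)\,A^i_{\pi_t}(s,a^i)\,p_t(a^i).
\]
These increments sum to zero by \eqref{eq:zero}. The factor multiplying $p_t(a^i)$ is bounded in absolute value by some $G$. For $a^i=b$ and all large $t$ it is at least some $\delta>0$, because $d^\pi_\mu(s)$ has a positive minimum on the compact set $\Pi$. A tail of $(x_t)$ thus contradicts Lemma~\ref{lem:key}. So all local advantages of $\pi_*$ are nonpositive, and \eqref{eq:pdl} shows that no agent gains by deviating.
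\end{proof}

Theorem~\ref{thm:main} contains Theorem 3.4 of \cite{czd}. That theorem assumes an MPG, a bound on $\eta$, and that $\theta_t\to\theta_*$, and concludes that the policy defined by $\theta_*$ is Nash. If $\theta_*$ is finite, then $\pi_t\to\pi_{\theta_*}$ by continuity. If logits may diverge, as they do in the proof in \cite{czd}, the policy defined by $\theta_*$ is $\lim_t\pi_t$, and this is the form in which that proof uses the assumption. Our hypothesis holds under either reading.

The proof of Lemma~\ref{lem:key} is also quantitative. The conditions \eqref{eq:hyp} can hold for at most $m^2H_0e^{H_0}/\delta$ consecutive steps, where $H_0\le m\big(K+\log(1/p_0(b))\big)$. This bound depends on the starting point only through the probability of $b$.

\subsection{Global convergence in the single-agent setting}\label{sec:single}
With one agent, the local advantages converge automatically. We recover the theorem of Agarwal et al.\ \cite{aklm}, for every constant stepsize as in \cite{llw}.

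\begin{corollary}[Single-agent global convergence, proof in Appendix~\ref{app:single}]\label{cor:single}
Let $N=1$ and let Assumption~\ref{as:visit} hold. For every $\eta>0$ and every state $s$, the dynamics \eqref{eq:PG} satisfy $V_{\pi_t}(s)\to\max_{\pi\in\Pi}V_\pi(s)$.
\end{corollary}

\section{Conclusion and discussion}
We have derived the Nash guarantee for convergent runs of the softmax policy gradient from the single inequality \eqref{eq:descent}. It rests on two features of the update: the increments at a state sum to zero, and each is proportional to the probability of its action. A potential and a small stepsize may help to show that a run converges, but they are not needed to identify its limit.

\paragraph{Future work.}
(i) Like \cite[Theorem 3.4]{czd}, Theorem~\ref{thm:main} has a convergence hypothesis. We do not settle whether convergence in MPGs holds with no such hypothesis and no isolation assumption, a question raised in \cite{zmdsl}.
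(ii) Our gradients are exact. It would be useful to have a version of \eqref{eq:descent} for sampled gradients.

\appendix

\section{Proof of Lemma~\ref{lem:standard}}\label{app:standard}
Since $(I-\gamma P_{\bar\pi})V^i_{\bar\pi}=r^i_{\bar\pi}$, we have
\[
(I-\gamma P_{\bar\pi})(V^i_{\bar\pi}-V^i_\pi)=r^i_{\bar\pi}+\gamma P_{\bar\pi}V^i_\pi-V^i_\pi .
\]
Because $\bar\pi^{-i}=\pi^{-i}$, the entry of the right side at $s$ is $\sum_{a^i}\bar\pi^i(a^i|s)A^i_\pi(s,a^i)$. Taking $\bar\pi=\pi$ gives \eqref{eq:zero}. Multiplying on the left by $d^{\bar\pi}_\nu=\nu^\top(I-\gamma P_{\bar\pi})^{-1}$ gives \eqref{eq:pdl}.

For \eqref{eq:grad}, take $\nu=\mu$ and $\pi=\pi_\theta$ in \eqref{eq:pdl}, and let $\bar\pi^i$ be the softmax policy with logits $\bar\theta^i$. Differentiate in $\bar\theta^i_{s,a^i}$ at $\bar\theta^i=\theta^i$. The derivatives of $d^{\bar\pi}_\mu$ are multiplied by sums that vanish by \eqref{eq:zero}. What remains is
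\[
d^\pi_\mu(s)\sum_{c\in\cA^i}\pi^i(c|s)\big(\mathbf 1[c=a^i]-\pi^i(a^i|s)\big)A^i_\pi(s,c)
=d^\pi_\mu(s)\,\pi^i(a^i|s)\,A^i_\pi(s,a^i),
\]
where we used \eqref{eq:zero} again. \qed

\section{Proof of Corollary~\ref{cor:single}}\label{app:single}
We drop the agent index and first show that the values improve for every stepsize, a fact also proved in \cite{llw}. Fix a state $s$, and let $\Delta_t(a)$ be the increment of the logit of $a$ at $s$. By \eqref{eq:grad} it has the sign of $A_{\pi_t}(s,a)$, so $e^{\Delta_t(a)}A_{\pi_t}(s,a)\ge A_{\pi_t}(s,a)$. Since $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\Delta_t(a)}$, identity \eqref{eq:zero} gives
\[
\sum_a\pi_{t+1}(a|s)A_{\pi_t}(s,a)\ge0 .
\]
By \eqref{eq:pdl}, the bounded sequence $V_{\pi_t}(s)$ is then nondecreasing for every $s$, so it converges. With one agent, $A_{\pi_t}$ is a fixed affine function of $V_{\pi_t}$, so it converges too. Let $\pi_*$ be a limit point of $(\pi_t)$. By Theorem~\ref{thm:main}, $\pi_*$ is optimal from every state, and by continuity $\lim_tV_{\pi_t}(s)=V_{\pi_*}(s)$. \qed

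\end{document}
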